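\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Sbar}{\overline{\Sigma}_{n,2d}}
\newcommand{\Pbar}{\overline{\mathcal{P}}_{n,2d}}
\DeclareMathOperator{\Harm}{Harm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The inner and outer radius of the cone of sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Euclidean balls that fit best inside and around the normalized cone of sums of squares. For every degree and every number of variables, the inner ball is exactly that of the cone of nonnegative forms, and the outer radii of the two cones agree up to an absolute constant. To prove the second statement, we determine the best constant in the reverse H\"older inequality for polynomials on the sphere, for all exponents $0<p<q<\infty$, up to factors that depend on neither the degree nor the dimension.
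\end{abstract}

\maketitle

\section{Introduction}

Let $\R[x]_k$ be the space of forms of degree $k\geq1$ in $n\geq 2$ variables. Its dimension is $N(n,k)=\binom{n+k-1}{k}$. We write $\sigma$ for the uniform probability measure on $S^{n-1}$ and $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\sigma)$, and we put $\omega=x_1^2+\cdots+x_n^2$. Among the forms of degree $2d$ with $\int f\,\D\sigma=1$, the sums of squares and the nonnegative forms make up two convex bodies
\[
\Sbar\subseteq\Pbar .
\]

G\"artner, Magron, and Vallentin \cite{GMV} proved that weak membership for sums of squares is decidable in polynomial time. Their algorithm needs a ball inside $\Sbar$ and a ball around it. They borrow both from Blekherman's study \cite{Ble04} of two other bodies: the inner ball comes from the sums of powers of linear forms, and the outer ball from $\Pbar$. This raises a question:

\smallskip

\textit{What are the best inner and outer balls for $\Sbar$ itself, and do they differ from those for $\Pbar$?}

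\smallskip

One might expect a large difference, because for fixed $d\geq2$ the ratio of the volume radii of the two bodies tends to zero as $n\to\infty$ \cite{Ble06}. Our first result says that the inner balls do not differ at all.

\begin{theorem}
\label{th:inner}
Every $O(n)$-invariant ellipsoid contained in $\Pbar$ is contained in $\Sbar$. In particular, the two bodies have the same inscribed ellipsoid of maximal volume, namely the $L^2$-ball with center $\omega^d$ and radius $(N(n,2d)-1)^{-1/2}$.
\end{theorem}

For fixed $n$ this radius decays polynomially in $d$, whereas the radius used in \cite{GMV} decays exponentially.

\medskip

Let $R(K)$ denote the radius of the smallest $L^2$-ball containing $K$. Our second result says that the outer radii differ by at most a constant factor.

\begin{theorem}
\label{th:outer}
There are absolute constants $c,C>0$ such that, for all $n\geq2$ and $d\geq1$,
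\[
\frac cd\prod_{i=0}^{2d-1}\frac{3n+2i}{n+2i}
\;\leq\; R(\Sbar)^2\;\leq\; R(\Pbar)^2\;\leq\;
\frac Cd\prod_{i=0}^{2d-1}\frac{3n+2i}{n+2i}.
\]
\end{theorem}

Thus both radii have order $3^d/\sqrt d$ if $n\geq d^2$, order $n^{-1/2}(1.767\ldots)^n$ if $d=n$, and order $n^{-1/4}(16/27)^{n/4}\sqrt{N(n,d)}$ if $d\geq n^2$. The bounds recalled in \cite{GMV} are $R(\Pbar)\leq\sqrt{N(n,d)-1}$ and $R(\Sbar)\leq2\cdot4^d$.

\medskip

Theorem~\ref{th:outer} compares the $L^2$-norm of a form with its $L^1$-norm. We deduce it from the following reverse H\"older (or Nikolskii) inequality, whose proof takes up most of the paper.

\begin{theorem}
\label{th:holder}
Let $0<p<q<\infty$, and put $r=q/p$ and $m=2r-1$. For all $n\geq2$ and $k\geq1$,
\begin{equation}
\label{eq:main}
\max_{0\neq f\in\R[x]_k}\frac{\|f\|_q^q}{\|f\|_p^q}
\;\asymp\;
k^{-r/2}\Big(1+\frac kn\Big)^{1-r/2}\,
\frac{\Gamma\big(\frac{mn+qk}2\big)\,\Gamma\big(\frac n2\big)}
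{\Gamma\big(\frac{n+qk}2\big)\,\Gamma\big(\frac{mn}2\big)},
\end{equation}
where the implied constants depend only on $p$ and $q$. This order is attained by a form that is symmetric about an axis.
\end{theorem}

We make no attempt to optimize the constants, and we do not know whether the two radii in Theorem~\ref{th:outer} are equal.

\subsection{Structure of the paper}

Section~\ref{sec:harmonic} recalls the harmonic measure of an interval. Section~\ref{sec:preparation} contains the preparatory lemmas. Theorem~\ref{th:inner} is proved in Section~\ref{sec:inner}, which can be read on its own. Theorem~\ref{th:holder} is proved in Section~\ref{sec:holder}, and Theorem~\ref{th:outer} in Section~\ref{sec:outer}.

The upper bound in Theorem~\ref{th:holder} rests on the following idea. An axially symmetric form is determined by its restriction to a line parallel to the axis. For an arbitrary form, we use Brownian motion to find a line along which the form grows no faster than its symmetric rearrangement would. This line may be in the wrong position relative to the origin. We show that a wrong position has no effect to first order, and improves the estimate to second order.

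\subsection{Related work}

Blekherman \cite[Theorem~5.3]{Ble04} computed the ellipsoid of maximal volume in $\Pbar$. He also proved that axially symmetric nonnegative forms are sums of squares \cite[Lemma~6.1]{Ble04}. The proof of Theorem~\ref{th:inner} uses a version of this fact in which the axis is a second set of variables. A similar coincidence of inner balls is known for separable and general bipartite quantum states, by a theorem of Gurvits and Barnum \cite{GB}.

For fixed $n$, the maximum in \eqref{eq:main} has the classical order $k^{(n-1)(r-1)}$, with constants depending on $n$; see \cite{DGT1,DGT2,Gor}. Dai, Gorbachev, and Tikhonov \cite{DGT2} studied the dependence on $n$ in the limit $k\to\infty$ for $(p,q)=(1,\infty)$, where their bounds differ by a factor exponential in $n$. Bounds independent of $n$, such as $\|f\|_2\leq4^k\|f\|_1$, are due to Duoandikoetxea \cite{Duo}. The analogous dimension-free problem on the discrete cube is treated by Eskenazis and Ivanisvili \cite{EI} and by Ivanisvili and Xie \cite{IX}. For Hermite polynomials and a single Wiener chaos see \cite{LC,chaos}. Closest in spirit is the work of Kirshner and Samorodnitsky \cite{KS}, who found the exponential order on the discrete cube for $p=2$ and all ratios of degree to dimension. We know of no earlier estimate on the sphere that is sharp up to constants uniformly in both $n$ and $k$.

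In approximation theory one usually allows inhomogeneous polynomials. This does not change the order.

\begin{corollary}
\label{cor:inhomogeneous}
The estimate \eqref{eq:main} remains true if the maximum is taken over all polynomials of degree at most $k$ that do not vanish identically on $S^{n-1}$.
\end{corollary}

Several ingredients of our proof are borrowed. Reducing polynomial inequalities to lines is a standard strategy; see Carbery and Wright \cite{CW}. The process $\Phi^{-1}(M_t)$ in Lemma~\ref{lem:line} comes from the proofs of Gaussian isoperimetry and noise stability by Bakry and Ledoux \cite{BL} and Eldan \cite{Eld}. Proving geometric inequalities by adding adapted drifts to Brownian motion is an idea of Borell \cite{Bor}. Equilibrium measures in an external field, and their discretization, are standard tools of weighted approximation \cite{ST}.

\section{Harmonic measures of intervals}
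\label{sec:harmonic}

We fix $0<p<q<\infty$, with $r$ and $m$ as in Theorem~\ref{th:holder}. The letters $c,C$ denote positive constants that depend only on $p,q$ and may change from line to line. The same convention applies to $\lesssim$ and $\asymp$. For a univariate polynomial $P$ we put $\|P\|=\max_{[-1,1]}|P|$.

For an interval $I=[\alpha_1,\alpha_2]\subset(-1,1)$ let $\delta=\sqrt{(1-\alpha_1)(1-\alpha_2)}$, and define
\[
\D\nu(s)=\frac{\delta\,\D s}{\pi(1-s)\sqrt{(s-\alpha_1)(\alpha_2-s)}}\quad(s\in I),
\qquad
g=\arcosh\frac{2-\alpha_1-\alpha_2}{\alpha_2-\alpha_1}.
\]
The probability measure $\nu$ is the harmonic measure at the point $1$ of the complement of $I$ in the Riemann sphere. The number $g>0$ is the value at $1$ of the Green function with pole at infinity. Hence (see \cite[Chapter~4]{Ran})
\begin{equation}
\label{eq:green}
\log|1-z|\leq\int\log|s-z|\,\D\nu(s)+g\qquad(z\in\C),
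\end{equation}
with equality for $z\in I$. By factorization, every nonzero polynomial $P$ of degree at most $k$ satisfies
\begin{equation}
\label{eq:walsh}
\log|P(1)|\leq\int\log|P|\,\D\nu+kg.
\end{equation}
Since $(1-s)\,\D\nu/\delta$ is the arcsine distribution on $I$, we have
\begin{equation}
\label{eq:arcsine}
\int(1-s)\,\D\nu=\delta,\qquad\int s(1-s)\,\D\nu=\delta\,\frac{\alpha_1+\alpha_2}2,
\end{equation}
and, for nonreal $z$,
\begin{equation}
\label{eq:cauchy}
\int\frac{\D\nu(s)}{z-s}=\frac1{z-1}\bigg(1-\frac{\delta}{\sqrt{(z-\alpha_1)(z-\alpha_2)}}\bigg).
\end{equation}

Our basic interval is
\[
I_0=[-b,b],\qquad b=\sqrt m/r .
\]
It has $\delta=1-1/r$ and $g=\frac12\log m$, so the first two moments of $\nu$ both equal $1/r$. By \eqref{eq:arcsine}, these two moments are smooth coordinates on the set of intervals near $I_0$. We may therefore fix a closed disc $T\subset\R^2$ centered at $0$ and a smooth family of intervals $[-b/2,b/2]\subset I_t\subset(-1,1)$, $t\in T$, whose data $\nu_t,g_t$ satisfy
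\begin{equation}
\label{eq:moments}
\int s\,\D\nu_t=\frac1r+t_1,\qquad\int s^2\,\D\nu_t=\frac1r+t_2 .
\end{equation}

\begin{lemma}
\label{lem:uniform}
The following hold uniformly for $t\in T$.
\begin{enumerate}
\item The density of $\nu_t$ is at least $c$ on $I_t$, and its norm in $L^{3/2}(\R)$ is at most $C$.
\item If $P\neq0$ has degree at most $3$, then $\int\log|P|\,\D\nu_t\geq\log\|P\|-C$.
\item For $l=1,2$, the derivatives of order $l$ of $t\mapsto\int F\,\D\nu_t$ are bounded by $C\|F\|_{C^l[-1,1]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is clear from the formula for the density. It implies $\int\log|s-z|\,\D\nu_t\geq\log(1+|z|)-C$ for all $z\in\C$, and (2) follows by factorization. For (3), substitute $2s=\alpha_1+\alpha_2+(\alpha_2-\alpha_1)\cos\vartheta$, which turns $\D\nu_t$ into $\delta\,\D\vartheta/(\pi(1-s))$ on $[0,\pi]$.
\end{proof}

\section{Preparation}
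\label{sec:preparation}

Given $n\geq2$ and $k\geq1$, we put
\[
\kappa=pk,\qquad y=1+\frac\kappa n,\qquad\lambda=\frac{y^2-1}{b^2},\qquad j=n\lambda,\qquad\eta=\frac\kappa y .
\]
The following relations are immediate:
\begin{equation}
\label{eq:sizes}
1+\lambda\asymp y^2,\qquad j\asymp\kappa y=\eta y^2,\qquad c\leq\eta\leq\min\{n,\kappa\},\qquad\kappa\leq j,
\end{equation}
\begin{equation}
\label{eq:product}
1+\lambda=\Big(1+\frac{qk}n\Big)\Big(1+\frac{qk}{mn}\Big).
\end{equation}

\subsection{An equilibrium problem}

Define
\[
V(s)=\frac{n+\kappa}2\log(1+\lambda s^2),\qquad
W_t=\kappa g_t+\int V\,\D\nu_t,\qquad
\beta(s)=\frac y{1+\lambda s^2}.
\]
Let $\mu$ be the measure on $I_0$ with density
\[
w(s)=\frac j\pi\,\frac{\sqrt{b^2-s^2}}{1+\lambda s^2},
\]
and let $U(z)=U_0+\int\log|z-s|\,\D\mu(s)$, with the constant $U_0$ chosen so that $U(0)=0$.

\begin{lemma}
\label{lem:equilibrium}
The measure $\mu$ has mass $\kappa$. We have $U=V$ on $I_0$, and
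\begin{equation}
\label{eq:outside}
(U-V)'(s)=-\frac{j\sqrt{s^2-b^2}}{1+\lambda s^2}\qquad(s>b).
\end{equation}
Moreover, $U(1)=W_0\leq W_t$ for all $t\in T$.
\end{lemma}

\begin{proof}
Consider the function $j(yz-\sqrt{z^2-b^2})/(1+\lambda z^2)$, with the branch of the root that behaves like $z$ at infinity. The numerator vanishes at $\pm i\lambda^{-1/2}$, so the function is holomorphic off $I_0$. It behaves like $\kappa/z$ at infinity, and its boundary values on $I_0$ from above are $V'-i\pi w$. Hence it is the Cauchy transform of $\mu$. This gives the mass, the identity on $I_0$, and \eqref{eq:outside}.

By symmetry, $U\leq V$ on $\R$. Integrating \eqref{eq:green} against $\mu$ gives $U(1)\leq\int U\,\D\nu_t+\kappa g_t\leq W_t$, with equality throughout for $t=0$.
\end{proof}

\begin{lemma}
\label{lem:identities}
Let $D$ be a polynomial of degree at most $2$, and let $t\in T$.
\begin{enumerate}
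\item $W_0=\frac\kappa2\log m+(n+\kappa)\log\big(1+\frac{qk}{mn}\big)$.
\item $j>qk$, and $r\int(1-\beta)D\,\D\nu_0=\frac{j-qk}{n+j}\,D(1)$.
\item $W_t\leq W_0+C\eta|t|^2$.
\item If $y\geq2$, then $\big|\int\beta D\,\D(\nu_t-\nu_0)\big|\leq C|t|\big(|D(0)|+\|D\|/y\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution $s=b\cos\vartheta$ turns $\nu_0$ into the Poisson kernel of the unit disc at the point $m^{-1/2}$, and $1+\lambda s^2=\big|\frac{y+1}2+\frac{y-1}2e^{2i\vartheta}\big|^2$. Therefore
\[
\int\log(1+\lambda s^2)\,\D\nu_0=2\log\Big(1+\frac{r(y-1)}m\Big),
\]
which gives (1). Differentiating this identity in $y$, with $\lambda=(y^2-1)/b^2$, gives $\int(y-\beta)\,\D\nu_0=r(y^2-1)/(m+r(y-1))$. Thus, by \eqref{eq:product},
\[
r\int(1-\beta)\,\D\nu_0=\frac{qk}{mn+qk}=\frac{j-qk}{n+j}.
\]
The function $1-\beta$ is even, and its mean for the arcsine distribution on $I_0$ is $1-y/\sqrt{1+\lambda b^2}=0$. So $(1-\beta)\,\D\nu_0$ annihilates $1-s$ and $s(1-s)$. This proves (2).

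By Lemma~\ref{lem:equilibrium}, the gradient of $W_t$ vanishes at $t=0$. For (3) it suffices to bound the second derivatives by $C\eta$. If $y\leq2$, this follows from Lemma~\ref{lem:uniform}(3), because $\kappa$ and $\|V\|_{C^2[-1,1]}$ are $O(\eta)$.

Now let $y\geq2$, and put $\zeta=\lambda^{-1/2}\leq 1$. Then $\zeta\asymp1/y$ and $\eta\geq n/2$. By \eqref{eq:cauchy}, the function $\mathcal C_t(v)=\int(iv-s)^{-1}\,\D\nu_t(s)$ extends smoothly to $(t,v)\in T\times[0,1]$. The equality case of \eqref{eq:green} gives $\int\log|s|\,\D\nu_t=-g_t$. Since $V(s)=ny\log(|i\zeta-s|/\zeta)$, we obtain
\[
W_t=-ng_t-ny\int_0^\zeta\operatorname{Im}\mathcal C_t(v)\,\D v-ny\log\zeta .
\]
The second derivatives in $t$ are $O(n)$, which proves (3). Finally, for $D=D_0+D_1s+D_2s^2$,
\[
\int\beta D\,\D\nu_t=y\zeta^2D_2-y\zeta^2D_1\operatorname{Re}\mathcal C_t(\zeta)-y\zeta(D_0-\zeta^2D_2)\operatorname{Im}\mathcal C_t(\zeta),
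\]
and (4) follows.
\end{proof}

\subsection{Stability}
\label{ssec:stability}

In this subsection $a>0$, and $Q$ is a polynomial of degree at most $2$ that is nonnegative on $\R$ and satisfies
\begin{equation}
\label{eq:shell}
0\leq Q(1)-(n+j)\leq\sqrt{n+j}.
\end{equation}
Later, $Q(s)$ will be the squared distance from the origin along a line. The model case is $a^2=j$ and $Q(s)=n+js^2$. We measure the deviation from it by
\[
G(s)=Q(s)-n-a^2s^2,\qquad\Delta=\frac{\|G\|}{\sqrt n}+\frac{|a^2-j|}{\sqrt j}.
\]
Note that $|a-\sqrt j|\leq\Delta$. For $t\in T$ put
\[
\Psi_t=\kappa g_t+\frac12\int\Big((n+\kappa)\log\frac Qn-G\Big)\,\D\nu_t .
\]

\begin{lemma}
\label{lem:stability}
There is $t\in T$ such that
\[
r\Psi_t+\frac{j-qk}2\log\frac{Q(1)}{n+j}\leq rW_0+\frac{a^2-j}2-c\Delta+C.
\]
\end{lemma}

\begin{proof}
Let $D(s)=Q(s)-n-js^2=G(s)+(a^2-j)s^2$ and $\varphi(z)=z-\log(1+z)$. Then
\[
2\Psi_t=2W_t+\int(\beta D-G)\,\D\nu_0+X_t-Z_t,
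\]
where
\[
X_t=\int(\beta D-G)\,\D(\nu_t-\nu_0),\qquad
Z_t=ny\int\varphi\Big(\frac{D(s)}{n+js^2}\Big)\,\D\nu_t(s).
\]
By Lemma~\ref{lem:identities}(2) and \eqref{eq:moments},
\[
r\int(\beta D-G)\,\D\nu_0=a^2-j-\frac{j-qk}{n+j}D(1)\leq a^2-j-(j-qk)\log\frac{Q(1)}{n+j}.
\]
In view of Lemma~\ref{lem:identities}(3), it remains to find $t\in T$ with $\eta|t|^2\leq C$ and
\begin{equation}
\label{eq:goal}
X_t-Z_t\leq-c\Delta+C.
\end{equation}

On $J=[-b/(2y),b/(2y)]$ we have $n\leq n+js^2\leq2n$. Since $\varphi(z)\geq c\min\{z^2,|z|\}$, it follows that $n\varphi(D/(n+js^2))\geq c(|D|/\sqrt n-1)$ on $J$. The mean of $|D|$ over $J$ is comparable to its maximum there. So Lemma~\ref{lem:uniform}(1) gives, for all $t\in T$,
\begin{equation}
\label{eq:concavity}
Z_t\geq\frac c{\sqrt n}\max_J|D|-C.
\end{equation}
We distinguish two cases, with a constant $y_0\geq2$ that is chosen in the first one. In each case $\epsilon>0$ is a constant, small enough that the chosen $t$ lies in $T$.

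\smallskip

\emph{Case $y\geq y_0$.} Here $\sqrt j\asymp\sqrt{n+j}\asymp y\sqrt n$. As $a^2-j=D(1)-G(1)$, condition \eqref{eq:shell} gives
\[
\|D\|\leq2\|G\|+Cy\sqrt n,\qquad\Delta\leq C\|G\|/\sqrt n+C.
\]
Write $G=G_0+G_1s+G_2s^2$, so that $D(0)=G_0$, and take $t=\epsilon n^{-1/2}(\sgn G_1,\sgn G_2)$. By \eqref{eq:moments}, Lemma~\ref{lem:identities}(4), and \eqref{eq:concavity},
\[
X_t-Z_t\leq\frac\epsilon{\sqrt n}\Big(C_1|G_0|+\frac{C_1\|G\|}y-|G_1|-|G_2|\Big)-\frac{c_1|G_0|}{\sqrt n}+C,
\]
with $c_1,C_1$ independent of $\epsilon$ and $y_0$. Choose $\epsilon\leq c_1/(C_1+1)$ and $y_0=\max\{2,2C_1\}$. Then the right side is at most $-\epsilon\|G\|/(2\sqrt n)+C$, which proves \eqref{eq:goal}.

\smallskip

\emph{Case $y<y_0$.} Now $\max_J|D|\geq c\|D\|$, and $\|\beta-1\|_{C^1[-1,1]}\leq C(y-1)\leq C\eta/n$. Take $t=\epsilon\eta^{-1/2}(0,-\sgn(a^2-j))$. We have $\beta D-G=(\beta-1)D+(a^2-j)s^2$ and $\eta\leq n$. So Lemma~\ref{lem:uniform}(3), \eqref{eq:moments}, and \eqref{eq:concavity} give
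\[
X_t-Z_t\leq(C\epsilon-c)\frac{\|D\|}{\sqrt n}-\epsilon\frac{|a^2-j|}{\sqrt\eta}+C.
\]
Since $\Delta\leq\|D\|/\sqrt n+2|a^2-j|/\sqrt\eta$, this proves \eqref{eq:goal} for small $\epsilon$.
\end{proof}

The next lemma will let us use the fact that different points of a line typically lie in different level sets of a form.

\begin{lemma}
\label{lem:gain}
Let $\rho\colon\R\to(0,2]$ be continuous with $\int\rho\leq4$. Let $L_0\in\R$ and
\[
L(s)=\Big(\frac n2-1\Big)\log\frac{Q(s)}n-\frac{G(s)}2+L_0 .
\]
Then $\int\log\rho(L)\,\D\nu_t\leq-\log\eta+2\log(1+\Delta)+C$ for all $t\in T$.
\end{lemma}

\begin{proof}
If $\eta<4$ or $\Delta>\sqrt\eta/100$, the claim follows from $\rho\leq2$. Otherwise $n,j\geq\eta\geq4$, and
\[
\|G\|\leq\sqrt{n\eta}/100,\qquad|a^2-j|\leq j/100 .
\]
In particular, $0<Q\leq2(n+j)$ on $[-1,1]$. The function
\[
2QL'=2(n-2)a^2s-G'\cdot(2+a^2s^2+G)
\]
is a polynomial of degree at most $3$. By Markov's inequality $|G'(1)|\leq4\|G\|$, so its value at $s=1$ is at least $nj/2$. Lemma~\ref{lem:uniform}(2) gives
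\[
\int\log|L'|\,\D\nu_t\geq\log\frac{nj}{n+j}-C\geq\log\eta-C.
\]
Moreover, $L$ has at most four intervals of monotonicity in $[-1,1]$, whence $\int_{-1}^1\rho(L)|L'|\,\D s\leq16$. If $\nu_t'$ denotes the density of $\nu_t$, Jensen's inequality and Lemma~\ref{lem:uniform}(1) yield
\[
\int\log\big(\rho(L)|L'|\big)\,\D\nu_t\leq\log16+\int\log\nu_t'\,\D\nu_t\leq C.
\]
The claim follows by subtraction.
\end{proof}

\subsection{Random lines}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $\Phi$ be the standard normal distribution function. For the half-space $\{x_1>a\}$, the lines in the following lemma can be taken parallel to the first axis. The lemma says that every set of the same measure admits equally good lines.

\begin{lemma}
\label{lem:line}
Let $a>0$, and let $\mathcal X\subset\R^n$ be a Borel set with $\gamma(\mathcal X)=\Phi(-a)$. There is a random affine map $\ell\colon\R\to\R^n$ with $\ell(1)\in\mathcal X$ such that, for all $s\leq1$ and all Borel functions $F\geq0$,
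\[
\E F(\ell(s))\leq\sqrt{2\pi}\,(1+a)\,e^{a^2s^2/2}\int F\,\D\gamma .
\]
\end{lemma}

\begin{proof}
Let $(B_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^n$, with filtration $(\mathcal F_t)$, and let $M_t=\mathbb P(B_1\in\mathcal X\mid\mathcal F_t)$. For $t<1$ this martingale is a smooth function of $(t,B_t)$ with values in $(0,1)$. By It\^o's formula, $Y_t=\Phi^{-1}(M_t)$ satisfies
\[
\D Y_t=\xi_t\cdot\D B_t+\tfrac12Y_t|\xi_t|^2\,\D t,\qquad Y_0=-a,
\]
for a continuous adapted process $\xi$ on $[0,1)$. Put $A_t=\exp(-\frac12\int_0^t|\xi|^2)$ and $\theta_t=A_t\xi_t$. Then
\[
A_tY_t=-a+\int_0^t\theta\cdot\D B,\qquad\int_0^t|\theta|^2=1-A_t^2\leq1 .
\]
Almost surely on the event $\{B_1\in\mathcal X\}$ we have $M_t\to1$, so $Y_t>0$ for $t$ near $1$. Hence $\int_0^1\theta\cdot\D B\geq a$ on this event.

Let $\tau=a(1-s)\geq0$ and $\ell(s)=B_1-\tau\int_0^1\theta_t\,\D t$. Girsanov's theorem \cite[Chapter~VIII]{RY} applies because $\int_0^1|\theta|^2\leq1$. It gives
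\[
\int F\,\D\gamma=\E\Big[F(\ell(s))\exp\Big(\tau\int_0^1\theta\cdot\D B-\frac{\tau^2}2\int_0^1|\theta|^2\Big)\Big].
\]
On $\{B_1\in\mathcal X\}$ the exponent is at least $\tau a-\tau^2/2=a^2(1-s^2)/2$. Now condition on this event, and use $\Phi(-a)\geq e^{-a^2/2}/(\sqrt{2\pi}(1+a))$.
\end{proof}

\subsection{Discretization}

\begin{lemma}
\label{lem:discretization}
There is an even or odd real polynomial $P$ of degree $k$ such that $p\log|P|\leq U+C$ on $\R$ and $p\log|P|\geq U-C$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
Define $S\colon[0,k]\to I_0$ by $\mu([-b,S(v)])=pv$, and let
\[
P(z)=e^{U_0/p}\prod_{i=1}^k\big(z-S(i-\tfrac12)\big).
\]
The zeros are symmetric about $0$. The function $p\log|P|-U$ is upper semicontinuous, harmonic off $I_0$, and zero at infinity. By the maximum principle and Harnack's inequality, it suffices to bound it from above on $I_0$. So fix $z=S(v_*)\in I_0$ and put $\Lambda(v)=\log|S(v)-z|$. We must show that
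\begin{equation}
\label{eq:midpoint}
\sum_{i=1}^k\Big(\Lambda(i-\tfrac12)-\int_{i-1}^i\Lambda(v)\,\D v\Big)\leq C.
\end{equation}

The function $w^{-1/2}$ is convex on $(-b,b)$, being a product of two positive even convex functions. Let $h=(S')^{-1/2}$. Then $h'=-\sqrt p\,(w^{-1/2})'\circ S$, so $h$ is concave and nonnegative on $[0,k]$.

We first show that each term of \eqref{eq:midpoint} is at most $C$. Let $v_0=i-\frac12$, and let $v_1$ be the point of $[i-1,i]$ nearest to $v_*$. On this cell, concavity gives $(1-2|v-v_0|)h(v_0)\leq h(v)\leq2h(v_0)$. Hence
\[
|S(v)-z|\geq\frac{|v-v_1|}{4h(v_0)^2},\qquad
|S(v)-S(v_0)|\leq\frac1{2h(v_0)^2(1-2|v-v_0|)} .
\]
It follows that
\[
\Lambda(v_0)-\Lambda(v)\leq\log\Big(1+\frac2{|v-v_1|(1-2|v-v_0|)}\Big),
\]
and the integral of the right side over the cell is bounded.

It remains to treat the cells at distance at least $1$ from $\{0,v_*,k\}$, since there are only boundedly many others. For $v_*\leq v'\leq v<k$, concavity gives $h(v')\leq h(v)(k-v')/(k-v)$. Integrating $h(v')^{-2}$ from $v_*$ to $v$, we find
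\[
0<\Lambda'(v)=\frac{S'(v)}{S(v)-S(v_*)}\leq\frac1{v-v_*}+\frac1{k-v}.
\]
A symmetric bound holds for $v<v_*$. Thus $|\Lambda'|\leq2$ on the remaining cells. Furthermore, $\Lambda'=p/((S-z)\,w(S))$, whose square is a rational function of $S$ of degree at most $4$. So $\Lambda'$ has boundedly many intervals of monotonicity, and the integral of $|\Lambda''|$ over the remaining cells is at most $C$. The error of the midpoint rule on a unit cell is at most $\frac18\int|\Lambda''|$. This proves \eqref{eq:midpoint}.
\end{proof}

\section{Proof of Theorem~\ref{th:inner}}
\label{sec:inner}

Let $\Harm_{2i}$ be the space of harmonic forms of degree $2i$, and let $h_{2i}$ be its dimension.

\begin{lemma}
\label{lem:harmonic-sos}
If $f\in\Harm_{2i}$, then $\sqrt{h_{2i}}\,\|f\|_2\,\omega^i+f$ is a sum of squares.
\end{lemma}

\begin{proof}
Let $(Y_l)$ be an orthonormal basis of $\Harm_{2i}$. By the addition theorem for spherical harmonics, there is a polynomial $P$ of degree $i$ such that
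\[
h_{2i}-\sum_lY_l(x)Y_l(z)=P\big((x\cdot z)^2\big)\qquad(x,z\in S^{n-1}),
\]
and $P(1)=0$. By the Cauchy--Schwarz inequality, $P\geq0$ on $[0,1]$. The theorem of Luk\'acs \cite[Theorem~1.21.1]{Sze} gives
\[
P(v)=P_1(v)^2+v(1-v)P_2(v)^2\quad\text{or}\quad P(v)=vP_1(v)^2+(1-v)P_2(v)^2,
\]
according to whether $i$ is even or odd, where each summand has degree at most $i$. Substitute $v=(x\cdot z)^2/(\omega(x)\omega(z))$, clear denominators, and use Lagrange's identity
\[
\omega(x)\omega(z)-(x\cdot z)^2=\sum_{l<l'}(x_lz_{l'}-x_{l'}z_l)^2.
\]
This shows that
\[
h_{2i}\,\omega(x)^i\omega(z)^i-\sum_lY_l(x)Y_l(z)
\]
is a sum of squares of forms of bidegree $(i,i)$ in $(x,z)$.

Let $\mathcal L$ be a linear functional on $\R[x]_{2i}$ that is nonnegative on squares. The Kronecker square of a positive semidefinite matrix is positive semidefinite, so $\mathcal L\otimes\mathcal L$ is nonnegative on squares of forms of bidegree $(i,i)$. Therefore
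\[
\sum_l\mathcal L(Y_l)^2\leq h_{2i}\,\mathcal L(\omega^i)^2 .
\]
As $\mathcal L(\omega^i)\geq0$, we get $|\mathcal L(f)|\leq\sqrt{h_{2i}}\,\|f\|_2\,\mathcal L(\omega^i)$. The cone of sums of squares is closed, so the lemma follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inner}]
Every form of degree $2d$ with integral $1$ can be written uniquely as $f=\omega^d+\sum_{i=1}^d\omega^{d-i}f_i$ with $f_i\in\Harm_{2i}$. By Lemma~\ref{lem:harmonic-sos}, $f$ is a sum of squares whenever
\begin{equation}
\label{eq:criterion}
\sum_{i=1}^d\sqrt{h_{2i}}\,\|f_i\|_2\leq1 .
\end{equation}
The spaces $\Harm_{2i}$ are irreducible and pairwise inequivalent under $O(n)$. So an invariant ellipsoid is given by $\sum_i\|f_i\|_2^2/\alpha_i\leq1$, with $\alpha_i>0$. Evaluation at a point of $S^{n-1}$ has norm $\sqrt{h_{2i}}$ on $\Harm_{2i}$. Thus the smallest value on $S^{n-1}$ of a form in the ellipsoid is $1-(\sum_i\alpha_ih_{2i})^{1/2}$. If the ellipsoid lies in $\Pbar$, then $\sum_i\alpha_ih_{2i}\leq1$, and all its elements satisfy \eqref{eq:criterion} by the Cauchy--Schwarz inequality.

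By \cite[Theorem~5.3]{Ble04}, the ellipsoid of maximal volume in $\Pbar$ is the ball stated in the theorem. It is invariant, so it lies in $\Sbar$, and it has maximal volume there as well.
\end{proof}

\section{Proof of Theorem~\ref{th:holder}}
\label{sec:holder}

We show that the maximum in \eqref{eq:main} has the order of
\[
\mathcal B=e^{rW_0}\,(1+\lambda)^{-(n+qk-1)/2}\,j^{-r/2}.
\]
This suffices. Indeed, by Lemma~\ref{lem:identities}(1) and \eqref{eq:product},
\[
e^{rW_0}(1+\lambda)^{-(n+qk)/2}=m^{qk/2}\Big(1+\frac{qk}{mn}\Big)^{(mn+qk)/2}\Big(1+\frac{qk}n\Big)^{-(n+qk)/2}.
\]
By Stirling's formula, this is comparable to the quotient of gamma functions in \eqref{eq:main}. By \eqref{eq:sizes}, the remaining factor $(1+\lambda)^{1/2}j^{-r/2}$ is comparable to $k^{-r/2}(1+k/n)^{1-r/2}$.

\subsection{The upper bound}

Let $f\in\R[x]_k$ with $\|f\|_p=1$, and put $u(x)=p\log|f(x/|x|)|$ for $x\neq0$.

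\smallskip

\emph{Step 1: a regular bound for the quantiles of $u$.} For $v>0$, let $f_*(v)$ be the value at $e^{-v}$ of the decreasing rearrangement of $|f|^p$ with respect to $\sigma$. Then $f_*$ is nondecreasing, $\int_0^\infty f_*(v)e^{-v}\,\D v=1$, and $\sigma(|f|^p>f_*(v))\leq e^{-v}$. For $v\in\R$ define
\[
\rho(v)=2\int_0^\infty f_*(v')\,e^{-v'-|v-v'|}\,\D v',\qquad\psi(v)=v+\log\rho(v).
\]
We have $0<\rho\leq2$ and $\int\rho=4$, and $\log\rho$ is $1$-Lipschitz. So $\psi$ is nondecreasing and $2$-Lipschitz. Restricting the integral to $v'\geq v$ shows that $e^{\psi(v)}\geq f_*(v)$ for $v>0$. Consequently,
\begin{equation}
\label{eq:quantile}
\sigma\big(u>\psi(v)+2\tau\big)\leq\sigma\big(u>\psi(v+\tau)\big)\leq e^{-v-\tau}\qquad(v\in\R,\ \tau\geq0).
\end{equation}

\smallskip

\emph{Step 2: choice of a line.} Consider the shell
\[
\mathcal A=\big\{x\in\R^n:0\leq|x|^2-(n+j)\leq\sqrt{n+j}\,\big\}.
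\]
Let $a>0$, and let $\mathcal X\subseteq\mathcal A$ be any Borel set with $\gamma(\mathcal X)=\Phi(-a)$. Take $\ell$ from Lemma~\ref{lem:line}, and put $Q(s)=|\ell(s)|^2$. Then $Q$ satisfies \eqref{eq:shell}, and we use the notation $G,\Delta,\Psi_t$ of Section~\ref{ssec:stability}.

Under $\gamma$, the direction $x/|x|$ has law $\sigma$ and is independent of $|x|^2$. By Stirling's formula, the density of $|x|^2$ satisfies
\[
\chi_n(z)\leq(4\pi n)^{-1/2}(z/n)^{n/2-1}e^{-(z-n)/2}.
\]
For $|s|\leq1$ and $z>0$ put
\[
\begin{split}
\widetilde L_s(z)={}&\Big(\frac n2-1\Big)\log\frac zn-\frac{z-n-a^2s^2}2\\
&+2\log\Big(1+\frac{|z-n-a^2s^2|}{\sqrt n}\Big)+\log(1+a),
\end{split}
\]
and let $\Xi(s)$ be the positive part of $u(\ell(s))-\psi(\widetilde L_s(Q(s)))$. By Lemma~\ref{lem:line} and \eqref{eq:quantile}, for $\tau\geq0$,
\[
\begin{split}
\mathbb P\big(\Xi(s)>2\tau\big)
&\leq\sqrt{2\pi}\,(1+a)\,e^{a^2s^2/2}\int_0^\infty\chi_n(z)\,e^{-\widetilde L_s(z)-\tau}\,\D z\\
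&\leq\frac{e^{-\tau}}{\sqrt{2n}}\int_\R\Big(1+\frac{|z|}{\sqrt n}\Big)^{-2}\D z=\sqrt2\,e^{-\tau}.
\end{split}
\]
Hence $\E\int_{-1}^1\Xi(s)^3\,\D s\leq C$. We fix one line for which $\int_{-1}^1\Xi(s)^3\,\D s\leq C$. By H\"older's inequality and Lemma~\ref{lem:uniform}(1), this line satisfies $\int\Xi\,\D\nu_t\leq C$ for all $t\in T$ simultaneously.

Let $L$ be the function of Lemma~\ref{lem:gain} with $L_0=2\log(1+\Delta)+\log(1+a)$. Then $L(s)\geq\widetilde L_s(Q(s))$ on $[-1,1]$. As $\psi$ is nondecreasing,
\begin{equation}
\label{eq:along}
\int u(\ell(s))\,\D\nu_t(s)\leq\int L\,\D\nu_t+\int\log\rho(L)\,\D\nu_t+C\qquad(t\in T).
\end{equation}

\smallskip

\emph{Step 3: the value at the point $x=\ell(1)\in\mathcal X$.} The polynomial $s\mapsto f(\ell(s))$ has degree at most $k$, and $p\log|f(\ell(s))|=u(\ell(s))+\frac\kappa2\log Q(s)$. So \eqref{eq:walsh} and \eqref{eq:along} give, for all $t\in T$,
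\[
u(x)+\frac\kappa2\log\frac{Q(1)}n\leq\Psi_t-\int\log\frac Qn\,\D\nu_t+L_0+\int\log\rho(L)\,\D\nu_t+C.
\]
(If the polynomial vanishes identically, the left side is $-\infty$.) We estimate the three terms after $\Psi_t$. Since $\|Q\|\geq n+j$, Lemma~\ref{lem:uniform}(2) gives $\int\log(Q/n)\,\D\nu_t\geq\log(1+\lambda)-C$. Since $a\leq\sqrt j+\Delta$, we have $L_0\leq\frac12\log j+3\log(1+\Delta)+C$. The last integral is bounded in Lemma~\ref{lem:gain}. Using $\eta(1+\lambda)\asymp j$, we arrive at
\[
u(x)+\frac\kappa2\log\frac{Q(1)}n\leq\Psi_t-\frac12\log j+5\log(1+\Delta)+C.
\]
Now multiply by $r$ and take $t$ from Lemma~\ref{lem:stability}. Half of the term $-c\Delta$ absorbs $5r\log(1+\Delta)$ up to a constant, and $\Delta\geq|a-\sqrt j|$. This yields
\begin{equation}
\label{eq:point}
ru(x)+\frac j2\log\frac{|x|^2}{n+j}\leq H(a),
\end{equation}
where
\[
H(a)=rW_0-\frac{qk}2\log(1+\lambda)-\frac r2\log j+\frac{a^2-j}2-c\,|a-\sqrt j|+C.
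\]

\smallskip

\emph{Step 4: integration.} Let $F(x)=|f(x/|x|)|^q\,(|x|^2/(n+j))^{j/2}$ on $\mathcal A$, and $F=0$ elsewhere. By \eqref{eq:point}, every Borel subset of $\mathcal A$ of measure $\Phi(-a)$ contains a point where $F\leq e^{H(a)}$. Since $\gamma$ has no atoms, $\gamma(F>e^{H(a)})\leq\Phi(-a)$ for all $a>0$. So the decreasing rearrangement $F^*$ of $F$ with respect to $\gamma$ satisfies $F^*(\Phi(-a))\leq e^{H(a)}$, and
\[
\begin{split}
\int F\,\D\gamma\leq2\int_0^{1/2}F^*
&\lesssim\int_0^\infty e^{H(a)-a^2/2}\,\D a\\
&\lesssim e^{rW_0-j/2}(1+\lambda)^{-qk/2}j^{-r/2}.
\end{split}
\]
On the other hand, let $\chi_{n+j}$ be the chi-square density with $n+j$ degrees of freedom. It gives mass at least $c$ to the interval $[n+j,\,n+j+\sqrt{n+j}]$, and $z^{j/2}\chi_n(z)=2^{j/2}\,\Gamma(\frac{n+j}2)\Gamma(\frac n2)^{-1}\chi_{n+j}(z)$. Polar coordinates and Stirling's formula therefore give
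\[
\int F\,\D\gamma\asymp\|f\|_q^q\,\Big(\frac2{n+j}\Big)^{j/2}\,\frac{\Gamma(\frac{n+j}2)}{\Gamma(\frac n2)}\asymp\|f\|_q^q\,(1+\lambda)^{(n-1)/2}e^{-j/2}.
\]
Comparing the two estimates, we obtain $\|f\|_q^q\lesssim\mathcal B$.

\subsection{The lower bound}

Take $P$ from Lemma~\ref{lem:discretization}. Write $x=(x_1,x')$ and $s=x_1/(\sqrt\lambda\,|x'|)$. Since $P$ has the parity of $k$,
\[
f(x)=|x'|^kP(s)
\]
is an axially symmetric form of degree $k$. On the sphere we have $|x'|^2=(1+\lambda s^2)^{-1}$, and the density of $s$ under $\sigma$ is
\[
\frac{\sqrt\lambda\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\,(1+\lambda s^2)^{-n/2}\asymp\sqrt j\,(1+\lambda s^2)^{-n/2}.
\]
Hence $\|f\|_p^p\lesssim\sqrt j\int_\R e^{U-V}\,\D s$. The integrand is even and at most $1$. Since $j\geq p$ and $n\geq2$, formula \eqref{eq:outside} gives
\[
(U-V)'(s)\leq-\frac{\sqrt{s^2-b^2}}{1/p+s^2/2}\leq-\frac3{2s}\qquad(s\geq C).
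\]
Thus $\|f\|_p^p\lesssim\sqrt j$.

Similarly, $\|f\|_q^q\gtrsim\sqrt j\int_1^\infty e^{E(s)}\,\D s$, where $E(s)=rU(s)-\frac{n+qk}2\log(1+\lambda s^2)$. By \eqref{eq:outside},
\[
E'(s)=\frac j{1+\lambda s^2}\Big((r-1)s-r\sqrt{s^2-b^2}\Big).
\]
The second factor vanishes at $s=1$ and has bounded derivative on $[1,\infty)$. The first factor is $O(\eta)$ there. So $E(s)\geq E(1)-C\eta(s-1)^2$ for $s\geq1$. Using $U(1)=W_0$ and $j/\eta\asymp1+\lambda$, we conclude that
\[
\frac{\|f\|_q^q}{\|f\|_p^q}\gtrsim j^{-r/2}\sqrt{j/\eta}\;e^{E(1)}\asymp\mathcal B .
\]
This completes the proof of Theorem~\ref{th:holder}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:inhomogeneous}]
On the sphere, the even and odd parts of a polynomial $f$ of degree at most $k$ coincide with forms of degrees $k$ and $k-1$, in some order. Each has $L^p$-norm at most $C\|f\|_p$. The quotient of gamma functions in \eqref{eq:main} increases with $k$, and the other factors change by a bounded ratio from $k-1$ to $k$. So it suffices to apply Theorem~\ref{th:holder} to both parts; a constant part is trivial.
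\end{proof}

\section{Proof of Theorem~\ref{th:outer}}
\label{sec:outer}

Let $K$ be one of the two bodies. The smallest ball containing $K$ is unique, hence $O(n)$-invariant, hence centered at $\omega^d$. Therefore
\[
R(K)^2+1=\max_{f\in K}\|f\|_2^2 .
\]
The form $nx_1^2\omega^{d-1}\in\Sbar$ has squared norm $3n/(n+2)\geq3/2$. So $R(K)^2$ lies between one third of this maximum and the maximum itself.

Every $f\in\Pbar$ has $\|f\|_1=1$. Theorem~\ref{th:holder} with $(p,q,k)=(1,2,2d)$ thus bounds the maximum over $\Pbar$ from above. For every nonzero $f\in\R[x]_d$, the form $f^2/\|f\|_2^2$ lies in $\Sbar$ and has squared norm $\|f\|_4^4/\|f\|_2^4$. Theorem~\ref{th:holder} with $(p,q,k)=(2,4,d)$ thus bounds the maximum over $\Sbar$ from below. In both cases $r=2$, $m=3$, and $qk=4d$, so the right side of \eqref{eq:main} is comparable to
\[
\frac1d\cdot\frac{\Gamma(\frac{3n}2+2d)\,\Gamma(\frac n2)}{\Gamma(\frac n2+2d)\,\Gamma(\frac{3n}2)}=\frac1d\prod_{i=0}^{2d-1}\frac{3n+2i}{n+2i}.
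\]
This proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{BL}
D.~Bakry and M.~Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. 123 (1996), 259--281.

\bibitem{Ble04}
G.~Blekherman, \emph{Convexity properties of the cone of nonnegative polynomials}, Discrete Comput. Geom. 32 (2004), 345--371; arXiv:math/0211176.

\bibitem{Ble06}
G.~Blekherman, \emph{There are significantly more nonnegative polynomials than sums of squares}, Israel J. Math. 153 (2006), 355--380.

\bibitem{Bor}
C.~Borell, \emph{Diffusion equations and geometric inequalities}, Potential Anal. 12 (2000), 49--71.

\bibitem{CW}
A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. 8 (2001), 233--248.

\bibitem{DGT1}
F.~Dai, D.~Gorbachev, and S.~Tikhonov, \emph{Nikolskii constants for polynomials on the unit sphere}, arXiv:1708.09837.

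\bibitem{DGT2}
F.~Dai, D.~Gorbachev, and S.~Tikhonov, \emph{Estimates of the asymptotic Nikolskii constants for spherical polynomials}, arXiv:1907.03832.

\bibitem{Duo}
J.~Duoandikoetxea, \emph{Reverse H\"older inequalities for spherical harmonics}, Proc. Amer. Math. Soc. 101 (1987), 487--491.

\bibitem{Eld}
R.~Eldan, \emph{A two-sided estimate for the Gaussian noise stability deficit}, Invent. Math. 201 (2015), 561--624.

\bibitem{EI}
A.~Eskenazis and P.~Ivanisvili, \emph{Polynomial inequalities on the Hamming cube}, arXiv:1902.02406.

\bibitem{GMV}
N.~G\"artner, V.~Magron, and F.~Vallentin, \emph{Sums of squares in polynomial time}, arXiv:2606.25118.

\bibitem{Gor}
D.~V.~Gorbachev, \emph{Sharp Bernstein--Nikolskii inequalities for polynomials and entire functions of exponential type}, arXiv:2609.32072.

\bibitem{GB}
L.~Gurvits and H.~Barnum, \emph{Largest separable balls around the maximally mixed bipartite quantum state}, Phys. Rev. A 66 (2002), 062311.

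\bibitem{IX}
P.~Ivanisvili and X.~Xie, \emph{Grokability in five inequalities}, arXiv:2605.05193.

\bibitem{KS}
N.~Kirshner and A.~Samorodnitsky, \emph{A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres}, IEEE Trans. Inform. Theory 67 (2021), 3509--3541.

\bibitem{LC}
L.~Larsson-Cohn, \emph{$L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos}, Ark. Mat. 40 (2002), 133--144.

\bibitem{Ran}
T.~Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, 1995.

\bibitem{RY}
D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

\bibitem{ST}
E.~B.~Saff and V.~Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.

\bibitem{chaos}
\emph{Sharp moment comparisons for Gaussian chaoses}, preprint, arXiv:2612.29892.

\bibitem{Sze}
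G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
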